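# Universal Online Convex Optimization with Unknown Per-Round Curvature and 1 Projection per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal algorithms for online convex optimization attain the minimax rates for convex, exp-concave and strongly convex losses, and Yang et al. (2024) showed that one projection per round suffices. Their logarithmic rates require every loss to be curved. We let each loss have its own unknown curvature, which may be zero. Our algorithm keeps all three rates and the single projection. Under a mild condition, it also matches, up to logarithmic factors, the regret of an algorithm that is told the curvature of every loss. For example, if every second loss is linear and the others are strongly convex, its regret is polylogarithmic, whereas earlier universal guarantees are of order $\sqrt T$. The algorithm is randomized and evaluates three gradients per round. We prove that no deterministic algorithm using only the gradient at its decision can achieve this. The mild condition can be dropped at the cost of a factor $\sqrt{\log T}$ in the convex rate, and we prove that it cannot be dropped for free.

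## 1 Introduction

In online convex optimization (OCO), a learner faces $T$ convex losses one at a time. In round $t$ it commits to a point $x_t$ of a convex set $\mathcal X\subseteq\mathbb R^d$, pays $f_t(x_t)$, and receives first-order information about $f_t$. Its regret is $\mathrm{Reg}_T=\max_{u\in\mathcal X}\mathrm{Reg}_T(u)$, where
$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$

Universal algorithms obtain regret $O(\sqrt T)$, $O(\frac d\alpha\log T)$ and $O(\frac1\lambda\log T)$ for convex, $\alpha$-exp-concave and $\lambda$-strongly convex losses, without knowing which case holds. Theorem 1 of Yang et al. (2024) achieves this with one projection onto $\mathcal X$ per round.

Suppose instead that $f_t$ is $\lambda_t$-strongly convex for arbitrary $\lambda_t\ge0$, and write $\lambda_{1:t}=\sum_{s\le t}\lambda_s$. Let $G$ bound the gradients and $D$ the diameter. If $\lambda_t$ is revealed after round $t$, adaptive online gradient descent (AOGD; Bartlett et al., 2007) has regret of order
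$$\inf_{\rho>0}\Big\{\rho D^2+\sum_{t=1}^T\frac{G^2}{\rho+\lambda_{1:t}}\Big\}.\tag{1}$$

For a first-order learner that is not told the moduli, the best guarantees we know of charge every round whose curvature is too small. For a reference level $\mu$, the bound of Kamijima and Ito (2024) has order
$$\Big(\frac{G^2}{\mu}+GD\Big)\log T+GD\sqrt{k_\mu\log T},\qquad k_\mu=\sum_t(1-\lambda_t/\mu)_+.\tag{2}$$
When $\lambda_t$ alternates between $0$ and $1$, (1) is $O(\log T)$, while (2) is $\Omega(\sqrt T)$ for every $\mu$.

We close this gap up to logarithmic factors. Our bounds depend on a quantity $\mathcal B_T$, defined in Section 2.1, which is at most twice (1). Table 1 summarizes the results.

**Table 1.** Orders of regret and costs per round. Only AOGD is given the moduli.

| Method | cvx | exp-concave | str-cvx | varying curvature | # PROJ | # GRAD |
|---|---|---|---|---|---|---|
| Bartlett et al. (2007) | $\sqrt T$ | – | $\log T$ | (1) | 1 | 1 |
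| Wang et al. (2019) | $\sqrt T$ | $d\log T$ | $\log T$ | (2) | $\log T$ | 1 |
| Yang et al. (2024) | $\sqrt T$ | $d\log T$ | $\log T$ | – | 1 | 1 |
| Theorem 1 | $\sqrt T$ | $d\log T$ | $\log T$ | $\tilde O(\mathcal B_T+1)$ under (W) | 1 | 3 |
| Theorem 2 | $\sqrt{T\log T}$ | $d\log T$ | $\log T$ | $\tilde O(\mathcal B_T+1)$ | 1 | 2 |

Condition (W) only excludes stretches of order $T/\log^2T$ rounds whose average curvature is below about $\log^2T/\sqrt T$.

Two lower bounds accompany the theorems. Proposition 1 shows that every deterministic algorithm with one-gradient feedback, including that of Yang et al. (2024), misses our bound by a polynomial factor. Proposition 2 shows that the rate $O(\sqrt T)$ is incompatible with an unconditional bound $\tilde O(\mathcal B_T+1)$.

**Organization.** Section 2 gives background. Section 3 explains the difficulty and our approach. Section 4 states the algorithm and its guarantees, and Section 5 proves them. Section 6 concludes. The appendices contain the remaining proofs.

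## 2 Preliminaries and Related Works

### 2.1 Preliminaries

**Assumption 1 (bounded domain).** The set $\mathcal X$ is closed and convex, contains $0$, and has diameter at most $D$.

**Assumption 2 (bounded gradient norms).** Each $f_t$ is convex and has a fixed choice of subgradients $\nabla f_t$ with $\|\nabla f_t(x)\|\le G$ on $\mathcal X$.

The learner knows $D$, $G$ and $T\ge2$. After playing $x_t$, it may evaluate $\nabla f_t$ at points of $\mathcal X$. The environment may adapt to past decisions, but it does not see these evaluations. We write $\Pi$ for the Euclidean projection onto $\mathcal X$.

**Definition 1 (curvature at scale $r$).** For $r\ge0$, let $\lambda_t(r)\in[0,\infty]$ be the supremum of all $\lambda\geq0$ such that
$$f_t(u)\ge f_t(y)+\langle\nabla f_t(y),u-y\rangle+\tfrac\lambda2\|u-y\|^2\quad\text{for all }u,y\in\mathcal X\text{ with }\|u-y\|>r.$$
With the conventions $1/0=\infty$ and $1/\infty=0$, set
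$$b_t=\inf_{r\ge0}\Big\{\frac{Gr}{\sqrt t}+\frac{G^2}{\sum_{s\le t}\lambda_s(r)}\Big\},\qquad \mathcal B_T=\sum_{t=1}^Tb_t.$$

The usual modulus of strong convexity is $\lambda_t=\lambda_t(0)$, and $b_t$ is nonincreasing. Taking $r=D$ and $r=0$ gives
$$b_t\le\min\{GD/\sqrt t,\ G^2/\lambda_{1:t}\}.$$
Splitting the sum at $t=(\rho D/G)^2$ shows that $\mathcal B_T$ is at most twice (1). Intermediate values of $r$ capture uniform convexity. For instance, if $\lambda_t(r)\ge r^{p-2}$ with $p>2$, then $\mathcal B_T=O(T^{(p-2)/(2p-2)})$.

**Definition 2 (exp-concavity).** A function $f$ is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave.

**Lemma 1** (Hazan et al., 2007). *If $f_t$ is $\alpha$-exp-concave and $\beta=\frac12\min\{\frac1{4GD},\alpha\}$, then for all $x,u\in\mathcal X$,*
$$f_t(x)-f_t(u)\le\langle\nabla f_t(x),x-u\rangle-\tfrac\beta2\langle\nabla f_t(x),x-u\rangle^2.$$

We use two regret bounds from the same paper. Online Newton step (ONS) has regret $O(d(1/\alpha+GD)\log T)$ on $\alpha$-exp-concave losses. Online gradient descent (OGD) with steps $1/(\lambda t)$ has regret $O(\frac{G^2}\lambda\log T)$ on $\lambda$-strongly convex losses.

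We also use the basic inequality for projected OGD with a constant step $\eta$ and input vectors $v_i$ (Zinkevich, 2003). For every feasible $u$ and all $s\le t$,
$$\sum_{i=s}^{t-1}\langle v_i,y_i-u\rangle\le\frac{\|y_s-u\|^2-\|y_t-u\|^2}{2\eta}+\frac\eta2\sum_{i=s}^{t-1}\|v_i\|^2.\tag{3}$$

### 2.2 Universal Algorithms

MetaGrad (van Erven and Koolen, 2016) adapts to unknown exp-concavity, and Maler (Wang et al., 2019) adds strong convexity. Zhang et al. (2022) run the experts on the original losses, using $O(\log T)$ gradients per round. Later work obtains gradient-variation bounds (Zhao et al., 2025), or removes the ensemble and the knowledge of $D$, $G$ and $T$ (Yang et al., 2027). The logarithmic rates in these papers assume a modulus shared by all rounds.

Bound (2) comes from a finer analysis of Maler. Asgari (2026) gives a scale-free algorithm whose bound also depends on the total shortfall of curvature. Cumulative curvature has been exploited when the moduli are revealed (Bartlett et al., 2007; Luo et al., 2022), and when whole losses can be passed to an offline optimization oracle (see Asgari, 2026, Section 2.6).

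### 2.3 Projection-efficient Algorithms

Cutkosky and Orabona (2018) and Cutkosky (2020) allow a learner to work outside $\mathcal X$, projecting only its output and correcting the gradient. Mhammedi et al. (2019) apply this to MetaGrad. Yang et al. (2024) handle strong convexity by centering the expert-losses at the projected decision. We use these ideas in the following form.

**Lemma 2.** *Let $x=\Pi[z]$ and $v=(z-x)/\|z-x\|$, with $v=0$ if $z=x$. For a vector $g$, put $\tilde g=g-\min\{0,\langle g,v\rangle\}v$. Then $\|\tilde g\|\le\|g\|$, $\langle\tilde g,x-z\rangle\le0$, and $\langle g,x-u\rangle\le\langle\tilde g,x-u\rangle$ for all $u\in\mathcal X$.*

Indeed, the correction deletes the component of $g$ along $v$ when it is negative, and $\langle v,x-u\rangle\ge0$ on $\mathcal X$.

## 3 Technical Challenge and Our Key Ideas

In this section $G=D=1$.

### 3.1 Technical Challenge

**Success with a common modulus.** Existing analyses bound the linearized regret by $\gamma\sum_t\|x_t-u\|^2+O(\gamma^{-1}\log T)$ for every $\gamma$. Strong convexity contributes $-\sum_t\frac{\lambda_t}2\|x_t-u\|^2$. If $\lambda_t\ge2\gamma$ for all $t$, the two sums cancel term by term.

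**Failure with varying moduli.** The curved rounds may be exactly those in which $x_t$ is close to $u$. The negative term is then negligible, however large $\lambda_{1:T}$ is. A better analysis of the existing one-gradient algorithms cannot repair this.

**Proposition 1.** *Consider a deterministic algorithm that observes only $f_t(x_t)$ and $\nabla f_t(x_t)$. For every large $T$ there is a one-dimensional instance, satisfying condition (W) of Theorem 1, with $\mathcal B_T=O(T^{3/8})$ and $\mathrm{Reg}_T=\Omega(\sqrt T/\log T)$.*

### 3.2 Key Ideas

**Algorithm design.** We use curvature to *locate* the comparator. Several copies of constant-step OGD, called *probes*, follow gradients at their own positions. Once the accumulated curvature exceeds about $1/\eta$, a probe with step $\eta$ should lie within about $\eta\sqrt n$ of $u$ at time $n$.

We do not know which probes have reached this stage. Following Lepski (1990), we select the slowest probe that is consistent with all faster ones and call its position the *anchor*. For the next $n$ rounds we play the anchor plus learned corrections. These cost about $\sqrt n$ times the distance from the anchor to $u$.

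**Theoretical analysis.** Adversarial losses can push a probe away from $u$, so this localization can fail. Our main observation is that each failure produces negative regret. By (3), a probe that moves to distance $E$ from $u$ has outperformed $u$ by about $E^2/\eta$ on some interval. The learner can follow the probe on that interval at a cost of about $E\sqrt n$, which is much smaller. The profit from the largest failure pays for the errors of all the anchors.

## 4 Efficient Algorithm for Universal Online Convex Optimization

Rescale so that $G=D=1$. We group three consecutive rounds into one *step*, repeat the same decision within a step, and use the average loss. A step may then use three projections. Outside the statements of Theorems 1 and 2 and Proposition 2, the symbols $T$, $f_t$, $\lambda_t$ and $b_t$ in Sections 4 and 5 refer to steps. Appendix C gives the translation.

Let $L=\lceil\log_2T\rceil$, $J=L+1$ and $K=\kappa L^{3/2}$, where $\kappa$ is a sufficiently large absolute constant. In step $t$ the algorithm forms a point $z_t$ and plays $x_t=\Pi[z_t]$. It then computes $\tilde g_t$ from $\nabla f_t(x_t)$ as in Lemma 2.

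### 4.1 Efficient Algorithm with Minimax Universal Regret

**Probes and sentinel.** For $j=0,\dots,L$, let $\eta_j=2^{-j}$ and $y^j_1=0$. In step $t$, draw $j_t$ uniformly from $\{0,\dots,L\}$ and set
$$\hat g^j_t=J\,\mathbf 1\{j_t=j\}\,\nabla f_t(y^j_t),\qquad y^j_{t+1}=\Pi[y^j_t-\eta_j\hat g^j_{t-1}],\tag{4}$$
with $\hat g^j_0=0$. At most one probe moves in each step. The delay serves only to schedule its projection.

The *sentinel* starts at $o_1=0$ and follows
$$o_{t+1}=\Pi[o_t-\nabla f_t(o_t)/\sqrt T].\tag{5}$$

**Anchors.** The *epochs* are the intervals $[n,2n)\cap[1,T]$ for $n=1,2,4,\dots$. At the start of an epoch, let $B_j$ be the closed ball with center $y^j_n$ and radius $K\eta_j\sqrt n$. Let $\hat\jmath$ be the largest index such that $B_0,\dots,B_{\hat\jmath}$ intersect pairwise. Throughout the epoch, the anchor is $a_t=y^{\hat\jmath}_n$.

**Bettors.** A bettor is attached to a sequence of directions $q_t$ with $\|q_t\|\le1$, and it receives the rewards $\rho_t=-\langle\tilde g_t,q_t\rangle$. For each $\gamma\in\{2^{-1},\dots,2^{-L}\}$, it initializes $p^\gamma$ at $\epsilon=2^{-4L}$ and uses
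$$p^\gamma_{t+1}=\mathrm{clip}_{[\epsilon,1]}\big(p^\gamma_t(1+\gamma\rho_t)\big),\qquad \pi_t=\sum_\gamma p^\gamma_t.$$
We attach one bettor to each of the following sequences:

- $y^j_t-a_t$ for each $j$, and $o_t-a_t$. These bettors are never restarted.
- The iterates of OGD with inputs $\tilde g_t$ and step $2^{-i}$ on the centered ball of radius $2^{-l}$, for $0\le i\le2L$ and $0\le l\le L$. These learners and their bettors are replaced by new ones in every epoch.

Let $\tau$ be the first $t$ with $\sum_{s\le t}\|o_s-a_s\|^2>T/L$, and let $\tau=T+1$ if there is none. Summing over the active bettors, define
$$h_t=\begin{cases}a_t+\sum\pi_tq_t,&t<\tau,\\ o_t,&t\ge\tau.\end{cases}\tag{6}$$
There are $O(L^3)$ bettors in total, and $\|h_t\|=O(L^3)$.

**Meta-algorithm.** For each $\gamma\in\{2^{-4},\dots,2^{-L-4}\}$, we run ONS and strongly convex OGD on the unit ball, with the respective losses
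$$\ell^{\exp}_t(y)=\langle\tilde g_t,y-x_t\rangle+\gamma\langle\tilde g_t,y-x_t\rangle^2,\qquad \ell^{\rm sc}_t(y)=\langle\tilde g_t,y-x_t\rangle+\gamma\|y-x_t\|^2.$$
Index these $2J$ experts by $i$, with parameters $\gamma_i$ and outputs $z^i_t$. Starting from $w^i_1=\gamma_i/(2J)$, set
$$z_t=\frac{h_t+\sum_iw^i_tz^i_t}{1+\sum_iw^i_t},\qquad w^i_{t+1}=w^i_t\big(1+\gamma_i\langle\tilde g_t,x_t-z^i_t\rangle\big).\tag{7}$$

> **Algorithm 1.** For $t=1,\dots,T$:
> 1. If an epoch starts, select the anchor and renew the learners attached to the epoch.
> 2. Form $h_t$ by (6) and $z_t$ by (7). Play $x_t=\Pi[z_t]$.
> 3. Draw $j_t$. Evaluate $\nabla f_t$ at $x_t$, $y^{j_t}_t$ and $o_t$.
> 4. Update the probes by (4) and the sentinel by (5). Update all other components using $\tilde g_t$.

**Remark 1.** Several components are borrowed.

- The bettor is Prod (Cesa-Bianchi et al., 2007) with a weight floor, in the spirit of Herbster and Warmuth (1998).
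- Adding the outputs of learners follows Cutkosky (2019) and Jacobsen and Cutkosky (2022).
- Corrections around an anchor appear in Cutkosky and Orabona (2018).
- The fixed weight of $h_t$ follows Even-Dar et al. (2008) and Sani et al. (2014).
- The expert-losses follow Wang et al. (2019) and Yang et al. (2024).

Fix $u\in\mathcal X$. For a probe or the sentinel, denoted $y$, and a set $S$ of steps, define
$$\mathrm{Gain}(y,S)=\sum_{t\in S}\big(f_t(u)-f_t(y_t)\big).$$
The first key lemma says that a probe which fails to locate $u$ has a large gain.

**Lemma 3.** *With probability at least $1-1/(5T)$, the following holds for all $u\in\mathcal X$, all $j$ and all $2\le n\le T$. Suppose that $\eta_j>32Jb_{n-1}$ and $\|y^j_n-u\|>K\eta_j\sqrt n$. Then there are an interval $S\subseteq[1,n)$ and a number $E\ge\|y^j_n-u\|$ such that*
$$\max_{t\in S}\|y^j_t-u\|\le E,\qquad \mathrm{Gain}(y^j,S)\ge K\sqrt n\,E/4.$$

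The second says that the learner collects such gains. Let $A=\sum_n\sqrt n\,\|a_n-u\|$, summed over the epoch starts $n\le\min\{\tau,T\}$.

**Lemma 4.** *There is an absolute constant $C_2$, independent of $\kappa$, with the following property. Let $y$ be a probe or the sentinel. Let $S\subseteq[1,\tau)$ be a union of at most $k$ intervals, where $k\ge1$. Then*
$$\mathrm{Reg}_T(u)\le-\mathrm{Gain}(y,S)+C_2\sqrt{kL}\Big(A+\sqrt{\textstyle\sum_{t\in S}\|y_t-u\|^2}\Big)+C_2(kL^2+L^3)+\sqrt T\,\mathbf 1\{\tau\le T\}.$$

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 uses at most one projection onto $\mathcal X$ and three gradient evaluations per round. For every outcome of its random choices, its regret is*

- *$O(GD\sqrt T)$ for convex losses;*
- *$O(d(1/\alpha+GD)\log T)$ for $\alpha$-exp-concave losses;*
- *$O((G^2/\lambda+GD)\log T)$ for $\lambda$-strongly convex losses.*

*Moreover, there is an absolute constant $c>0$ such that the following holds with probability at least $1-1/T$. If*
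$$\sum_{t\in I}\lambda_t\Big(\frac D{\log T}\Big)\ge\frac GD\sqrt T\quad\text{for every interval $I$ of at least }\frac{cT}{\log^2T}\text{ rounds},\tag{W}$$
*then*
$$\mathrm{Reg}_T=O\big(\mathcal B_T\log^3T+GD\log^4T\big).$$

**Remark 2.** The first part contains the conclusions of Yang et al. (2024, Theorem 1), with two extra gradient evaluations per round. In the second part, the amount of curvature required by (W) does not enter the bound. If (W) holds and $\lambda_{1:t}\ge\mu t$ for all $t$, the regret is $\tilde O(G^2/\mu+GD)$, even when most losses are linear.

### 4.2 Efficient Algorithm for Arbitrary Curvature Sequences

Condition (W) is needed only because of the sentinel. Removing the sentinel and setting $\tau=T+1$ gives the following result.

**Theorem 2.** *Under Assumptions 1 and 2, this variant uses at most one projection and two gradient evaluations per round. It always satisfies the two logarithmic bounds of Theorem 1 and the bound $O(GD\sqrt{T\log T})$. With probability at least $1-1/T$, and with no condition on the curvatures,*
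$$\mathrm{Reg}_T=O\big((\mathcal B_T+GD)\log^3T\big).$$

No algorithm combines the strongest features of both theorems.

**Proposition 2.** *Consider a possibly randomized algorithm that makes at most $Q$ first-order queries to $f_t$ in round $t$, with $Q$ independent of $d$. Suppose that its expected regret is at most $C\sqrt T$ for all $1$-Lipschitz convex losses on the unit ball, in every dimension. Then for every large even $T$ there is such a sequence with $\mathcal B_T=O(\log T)$ and expected regret at least $c_C\sqrt T$, where $c_C>0$ depends only on $C$.*

## 5 Analysis

### 5.1 Proof of Lemma 3

**Concentration.** Fix a probe and omit its index. The vectors $\xi_i=\nabla f_i(y_i)-\hat g_i$ are martingale differences of norm at most $J$.

We use Pinelis (1994, Theorem 3.5): a sum of at most $t$ Euclidean martingale differences, each of norm at most $b$, has norm above $ab\sqrt t$ with probability at most $2e^{-a^2/2}$. Apply it to
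$$\sum_{i=s}^{t-1}\xi_i\qquad\text{and}\qquad\sum_{i=s}^{t-1}\langle\xi_i,y_i-y_s\rangle\,\mathbf 1\{\|y_i-y_s\|\le2^{-l}\}$$
for all probes, all $s<t\le T$ and all $0\le l\le L$. With a suitable $a=O(\sqrt L)$, all these bounds hold with probability at least $1-1/(5T)$. This event does not involve $u$, and we work on it from now on.

Write $e_i=\|y_i-u\|$. Suppose that $e_i\le E$ on $[s,t]$, where $t\le n$ and $K\eta\sqrt n\le E\le1$. Choose $l$ with $\min\{2E,1\}\le2^{-l}\le4E$, so that all the indicators equal one. Splitting $y_i-u=(y_i-y_s)+(y_s-u)$ gives
$$\sum_{i=s}^{t-1}\langle\xi_i,y_i-u\rangle\le5aJ\sqrt n\,E.$$

Since $\|y_{i+1}-y_i\|\le\eta J$, shifting the index by one gives
$$\sum_{i=s}^{t-1}\langle\hat g_i,y_i-u\rangle\le\sum_{i=s}^{t-1}\langle\hat g_{i-1},y_i-u\rangle+\eta J^2n+2JE.$$
Apply (3) to the sum on the right. For an absolute constant $C_1$, the error terms total at most
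$$2\eta J^2n+C_1L^{3/2}\sqrt n\,E\le\Big(\frac{2J^2}{K^2}+\frac{C_1}\kappa\Big)\frac{E^2}\eta\le\frac{E^2}{8\eta},$$
provided $\kappa$ is large. By Definition 1, for every $r\ge0$,
$$\mathrm{Gain}(y,[s,t))\ge\frac{e_t^2-e_s^2}{2\eta}+\frac12\sum_{i\in[s,t):\,e_i>r}\lambda_i(r)e_i^2-\frac{E^2}{8\eta}.\tag{8}$$

**Finding the interval.** Since $\eta>32Jb_{n-1}$, there is an $r\le\eta\sqrt n/(32J)<e_n/4$ with $\sum_{i<n}\lambda_i(r)\ge32J/\eta$. Put $E_s=\max_{s\le i\le n}e_i$. This sequence is nonincreasing and lies in $[e_n,1]\subseteq(2^{-L},1]$.

(i) Suppose that $e_s\le E_s/2$ for some $s<n$. Let $E=E_s$, and choose $t\in(s,n]$ with $e_t=E$. By (8), the gain on $[s,t)$ is at least $\frac{3E^2}{8\eta}-\frac{E^2}{8\eta}=\frac{E^2}{4\eta}$.

(ii) Otherwise, $e_s>E_s/2$ for all $s<n$. Partition $[1,n)$ into at most $L$ intervals according to the range $(2^{-l-1},2^{-l}]$ that contains $E_s$. On one of them, say $[s,t)$, we have $\sum_i\lambda_i(r)\ge32/\eta$. With $E=E_s$, every $i$ in this interval satisfies $e_i>E_i/2>E/4>r$. By (8), the gain is at least
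$$-\frac{E^2}{2\eta}+\frac12\cdot\frac{32}\eta\cdot\frac{E^2}{16}-\frac{E^2}{8\eta}\ge\frac{E^2}{4\eta}.$$

In both cases $E\ge e_n>K\eta\sqrt n$, so $E^2/(4\eta)\ge K\sqrt n\,E/4$. ∎

### 5.2 Proof of Lemma 4

We need the following property of a bettor, proved in Appendix A.

**Lemma 5.** *Over any initial segment of a bettor's lifetime, and for any union $S$ of at most $k\ge0$ intervals in that segment,*
$$\sum_t\pi_t\langle\tilde g_t,q_t\rangle\le\sum_{t\in S}\langle\tilde g_t,q_t\rangle+7\sqrt{kL\sum_{t\in S}\|q_t\|^2}+6kL+1.$$

By (7) and Lemma 2,
$$\langle\tilde g_t,x_t-h_t\rangle+\sum_i\frac{w^i_{t+1}-w^i_t}{\gamma_i}=\Big(1+\sum_iw^i_t\Big)\langle\tilde g_t,x_t-z_t\rangle\le0.$$
The weights remain positive, and summing over $t$ gives
$$\sum_{t=1}^T\langle\tilde g_t,x_t-h_t\rangle+\sum_i\frac{w^i_{T+1}}{\gamma_i}\le1.\tag{9}$$

Define feasible points by $v_t=y_t$ on $S$, $v_t=u$ on $[1,\tau)\setminus S$, and $v_t=o_t$ for $t\ge\tau$. By (3), the sentinel has regret at most $\sqrt T$ on every interval. Convexity, Lemma 2 and (9) therefore yield
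$$\mathrm{Reg}_T(u)\le1+\sum_{t<\tau}\langle\tilde g_t,h_t-v_t\rangle-\mathrm{Gain}(y,S)+\sqrt T\,\mathbf 1\{\tau\le T\}.\tag{10}$$
We expand $h_t$ by (6) and apply Lemma 5 to every bettor.

*The bettor attached to $y_t-a_t$.* Use the set $S$, on which $a_t+q_t=v_t$. By the definition of $A$,
$$\sum_{t\le\min\{\tau,T\}}\|a_t-u\|^2\le A^2.\tag{11}$$
Hence this bettor costs at most $7\sqrt{kL}\big(A+(\sum_S\|y_t-u\|^2)^{1/2}\big)+6kL+1$.

*One OGD bettor in each epoch.* Let $S_n$ be the part of $[1,\tau)\setminus S$ in the epoch starting at $n$. If it is nonempty, it consists of $k_n\le\min\{k+1,n\}$ intervals. Choose a grid radius $R$ and a grid step $\theta$ with
$$\|a_n-u\|\le R\le2\|a_n-u\|+2^{-L},\qquad \tfrac12R\sqrt{k_n/n}\le\theta\le R\sqrt{k_n/n}.$$
By (3), the corresponding iterates satisfy
$$\sum_{t\in S_n}\langle\tilde g_t,a_t+q_t-u\rangle\le\frac{2k_nR^2}\theta+\frac{\theta n}2\le5R\sqrt{k_nn}.$$
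Lemma 5 with the set $S_n$ adds at most $7R\sqrt{k_nLn}+6k_nL+1$. Since $R\sqrt n\le2\sqrt n\|a_n-u\|+1$, the total over the epochs is $O(\sqrt{kL}\,A+kL^2)$.

*All other bettors.* Use the empty set. Each costs at most $1$, for a total of $O(L^3)$.

Substituting these estimates into (10) proves the lemma. ∎

### 5.3 Proof of Theorem 1

#### 5.3.1 Analysis for General Convex Functions

Apply Lemma 5 with $S=[1,\tau)$ to the bettor attached to $o_t-a_t$, and with $S=\emptyset$ to the others. Since $\sum_{t<\tau}\|o_t-a_t\|^2\le T/L$ and $h_t=o_t$ afterwards,
$$\sum_{t=1}^T\langle\tilde g_t,h_t-o_t\rangle\le7\sqrt T+O(L^3).$$
Together with Lemma 2, (9) and the regret of the sentinel, this gives $\mathrm{Reg}_T\le8\sqrt T+O(L^3)=O(\sqrt T)$.

#### 5.3.2 Analysis for Exp-concave and Strongly Convex Functions

Since $\|h_t\|=O(L^3)$, inequality (9) implies $\log(w^i_{T+1}/w^i_1)\le O(L)$ for every expert. Let $\ell_t$ be the loss of expert $i$, let $\gamma=\gamma_i$, and put $\rho_t=\langle\tilde g_t,x_t-z^i_t\rangle\in[-2,2]$. Using $\log(1+s)\ge s-s^2$ for $s\ge-1/2$, we get
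$$-\sum_t\ell_t(z^i_t)\le\sum_t(\rho_t-\gamma\rho_t^2)\le O(L/\gamma).$$

The loss $\ell^{\exp}_t$ is $\gamma$-exp-concave, because its Hessian is $2\gamma\tilde g_t\tilde g_t^\top$ and its gradient is $\tilde g_t$ times a scalar of size at most $5/4$. The loss $\ell^{\rm sc}_t$ is $2\gamma$-strongly convex, with gradient norm at most $2$. Adding the regret bounds of ONS and OGD gives
$$-\sum_t\ell^{\exp}_t(u)\le O(dL/\gamma),\qquad-\sum_t\ell^{\rm sc}_t(u)\le O(L/\gamma).\tag{12}$$

For exp-concave losses, take the largest grid value $\gamma\le\beta/2$. The map $s\mapsto s-\gamma s^2$ is increasing for $s\le1$, so Lemmas 1 and 2 give $f_t(x_t)-f_t(u)\le-\ell^{\exp}_t(u)$.

For strongly convex losses, take the largest grid value $\gamma\le\lambda/2$. Lemma 2 gives $f_t(x_t)-f_t(u)\le-\ell^{\rm sc}_t(u)$.

Both claims now follow from (12). If no suitable grid value exists, the claim follows from $\mathrm{Reg}_T\le T$.

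#### 5.3.3 Analysis for Varying Curvature

Work on the event of Lemma 3 and fix $u\in\mathcal X$.

**Accuracy of the anchors.** At an epoch start $n\ge2$, call probe $j$ *mature* if $j=0$ or $\eta_j>32Jb_{n-1}$. Say that it *misses* if $u\notin B_j$. Probe $0$ never misses.

Let $Z$ be the largest value of $\sqrt n\,\|y^j_n-u\|$ over all mature probes that miss, at all epoch starts $2\le n\le\min\{\tau,T\}$. Put $Z=0$ if there are none. Every mature probe then satisfies
$$\sqrt n\,\|y^j_n-u\|\le\max\{K\eta_jn,\ Z\}.$$

Let $j^*$ be the largest mature index at time $n$, so that $\eta_{j^*}\le\max\{2^{-L},64Jb_{n-1}\}$. There are two cases.

- If $\hat\jmath\ge j^*$, the balls $B_{\hat\jmath}$ and $B_{j^*}$ intersect. Hence $\sqrt n\,\|a_n-u\|\le3K\eta_{j^*}n+Z$.
- If $\hat\jmath<j^*$, two of the balls $B_0,\dots,B_{\hat\jmath+1}$ are disjoint, so one of these mature probes misses. Hence $Z\ge K\eta_{\hat\jmath}\,n/2$, and $\sqrt n\,\|a_n-u\|\le2Z$.

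Since $b_t$ is nonincreasing, $nb_{n-1}\le2\sum_{t=n/2}^{n-1}b_t$. The first epoch contributes at most $1$ to $A$. Summing over the at most $J$ epochs gives, for an absolute constant $C_3$,
$$A\le C_3KL(\mathcal B_T+1)+2JZ.\tag{13}$$

**Paying for the misses.** If $Z>0$, apply Lemma 3 to the miss that defines $Z$. It gives an interval $S$ and a number $E$ with $\sqrt n\,E\ge Z$. In Lemma 4 with $k=1$, the terms involving $S$ total at most
$$-(K/4-C_2\sqrt L)\sqrt n\,E\le-KZ/8.$$
If $Z=0$, take $S=\emptyset$. In both cases,
$$\mathrm{Reg}_T(u)\le-KZ/8+C_2\sqrt L\,A+2C_2L^3+\sqrt T\,\mathbf 1\{\tau\le T\}.$$

Eliminate $Z$ using (13). For $\kappa\ge32(C_2+2)$ we have $K/(16J)\ge(C_2+2)\sqrt L$, and therefore
$$\mathrm{Reg}_T(u)\le O\big(L^3(\mathcal B_T+1)\big)-2\sqrt L\,A+\sqrt T\,\mathbf 1\{\tau\le T\}.\tag{14}$$
This proves the claim unless $\tau\le T$ and $A<\frac12\sqrt{T/L}$. We assume both from now on.

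**Paying for the switch.** Let $W=\lfloor T/(\kappa'L^2)\rfloor$ for a large absolute constant $\kappa'$. By Appendix C, condition (W) provides an $r_0$ with $r_0^2\le1/(8L)$ such that $\sum_t\lambda_t(r_0)\ge\sqrt T/2$ over any $W$ consecutive steps.

Write $e_t=\|o_t-u\|$. By (3) and Definition 1,
$$\mathrm{Gain}(o,[s,t))\ge\frac{\sqrt T}2(e_t^2-e_s^2)-\frac{t-s}{2\sqrt T}+\frac12\sum_{i\in[s,t):\,e_i>r_0}\lambda_i(r_0)e_i^2.\tag{15}$$

Split $[1,\tau)$ into complete blocks of length $W$ and a shorter remainder. Let $M_l$ and $m_l$ be the maximum and minimum of $e_t^2$ on block $l$, and put $X=1+\sum_lM_l$. Then $\sum_{t\le\tau}e_t^2\le WX$. The definition of $\tau$ and (11) give
$$\sqrt{WX}\ge\sqrt{T/L}-A\ge\tfrac12\sqrt{T/L}\ge A.\tag{16}$$
In particular, $X\ge\kappa'L/4$, and there are at most $T/W\le4LX$ blocks.

We compare two sets. For $S_1=[1,\tau)$, block $l$ contributes at least $\frac{\sqrt T}4(m_l-r_0^2)$ to the last term of (15). Thus
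$$\mathrm{Gain}(o,S_1)\ge\frac{\sqrt T}4\Big(\sum_lm_l-\frac X2\Big)-\sqrt T.$$

To define $S_2$, mark a maximizer and a minimizer of $e_t$ in each block, and list the marked times in increasing order. Let $S_2$ be the union of the intervals $[s,t)$ between consecutive marked times for which $e_t>e_s$.

Along the marked times, $e_t^2$ has total variation at least $\sum_l(M_l-m_l)$ and net change at least $-1$. Its total increase is half the sum of the total variation and the net change. So (15) gives
$$\mathrm{Gain}(o,S_2)\ge\frac{\sqrt T}4\Big(\sum_l(M_l-m_l)-1\Big)-\frac{\sqrt T}2.$$

Adding the two bounds shows that one of $S_1,S_2$ has gain at least $\sqrt T(X/16-1)$. Apply Lemma 4 to that set with $k\le2T/W$. By (16),
$$\mathrm{Reg}_T(u)\le\sqrt T\Big(-\frac X{16}+2+3C_2\sqrt{LX}\Big)+O(L^4).$$
Since $X\ge\kappa'L/4$, the bracket is nonpositive when $\kappa'$ is large enough. This completes the proof. ∎

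### 5.4 Proof of Theorem 2

Lemmas 3 and 4, Section 5.3.2 and the derivation of (14) remain valid with $\tau=T+1$, and none of them uses (W). They give the two logarithmic bounds and the bound in terms of $\mathcal B_T$.

For convex losses, we always have $A\le\sum_n\sqrt n\le4\sqrt T$. Lemma 4 with $S=\emptyset$ then gives regret $O(\sqrt{TL})$. ∎

## 6 Conclusion and Future Work

With one projection and a constant number of gradient evaluations per round, a universal algorithm can exploit cumulative curvature that is never revealed to it. It does so while keeping the minimax rates for the three classical function types.

Several questions remain. We do not know whether the factor $\log^3T$ is necessary. Proposition 1 leaves open whether a randomized algorithm can do without the extra gradient evaluations. Our exp-concave bound still assumes a common modulus. Finally, we assume that $D$, $G$ and $T$ are known, and we have not pursued small-loss or gradient-variation refinements.

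## References

- K. Asgari. Gradient-only online convex optimization with a single quadratic leader. arXiv:2610.00190, 2026.
- P. Bartlett, E. Hazan, A. Rakhlin. Adaptive online gradient descent. NIPS, 2007.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- A. Cutkosky. Combining online learning guarantees. COLT, 2019.
- A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. ICML, 2020.
- A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
-$\;$E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
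- A. Jacobsen, A. Cutkosky. Parameter-free mirror descent. COLT, 2022.
- T. Kamijima, S. Ito. Contaminated online convex optimization. 2024.
- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1990.
- H. Luo, M. Zhang, P. Zhao. Adaptive bandit convex optimization with heterogeneous curvature. COLT, 2022.
- Z. Mhammedi, W. Koolen, T. van Erven. Lipschitz adaptivity with multiple learning rates in online learning. COLT, 2019.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- T. van Erven, W. Koolen. MetaGrad: Multiple learning rates in online learning. NIPS, 2016.
- G. Wang, S. Lu, L. Zhang. Adaptivity and optimality: A universal algorithm for online convex optimization. UAI, 2019.
- W. Yang, Y. Wang, P. Zhao, L. Zhang. Universal online convex optimization with 1 projection per round. arXiv:2405.19705, 2024.
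- W. Yang, M. Schliserman, P. Zhao, T. Koren, L. Zhang. Revisiting universal online convex optimization. arXiv:2612.49342, 2027.
- L. Zhang, G. Wang, J. Yi, T. Yang. A simple yet universal strategy for online convex optimization. ICML, 2022.
- P. Zhao, Y.-H. Yan, H. Yu, Z.-H. Zhou. Adaptivity and universality: Problem-dependent universal regret for online convex optimization. arXiv:2511.19937, 2025.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A. Supporting Lemma

**Proof of Lemma 5.** Fix $\gamma$ and write $p_t=p^\gamma_t$ and $p'_t=p_t(1+\gamma\rho_t)$. For $v\in\{0,1\}$, put $\phi_v(p)=p-v\log p$. From $\log(1+s)\ge s-s^2$,
$$\gamma(v-p_t)\rho_t\le v\gamma^2\rho_t^2+\phi_v(p_t)-\phi_v(p'_t).$$
Clipping at $1$ does not increase $\phi_v$, and clipping at $\epsilon$ increases it by at most $\epsilon$.

Take $v=\mathbf 1\{t\in S\}$ and sum over $t$. The linear parts of $\phi_v$ telescope to a nonpositive number, since $p$ starts at $\epsilon$. The logarithmic parts contribute at most $\log(1/\epsilon)\le3L$ per interval. Hence
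$$\sum_{t\in S}\rho_t-\sum_tp_t\rho_t\le\gamma V+\frac{3kL}\gamma+\frac{T\epsilon}\gamma,\qquad V=\sum_{t\in S}\|q_t\|^2\le T.$$

If $k\ge1$, use this for the largest grid value $\gamma\le\sqrt{kL/V}$. For every other $\gamma$, use it with $S=\emptyset$ and $k=0$. Adding the bounds and noting that $\sum_\gamma T\epsilon/\gamma\le1$ proves the lemma. ∎

## Appendix B. Lower Bounds

### B.1 Proof of Proposition 1

Take $G=D=1$ and $\mathcal X=[0,\delta]$ with $\delta=1/\log T$. No two points are farther apart than $D/\log T$, so (W) holds. Put $n=\lceil T^{3/4}\rceil$, $R=\delta\sqrt T/100$ and $\varepsilon=R/(13n\delta)$.

Present the loss $\varepsilon x$ for $n$ rounds, and then $-12\varepsilon x$ for $n$ rounds. Two cases are immediate.

- If more than half of the first $n$ decisions exceed $\delta/3$, the regret against $u=0$ at time $n$ is at least $\varepsilon n\delta/6$.
- If more than half of the next $n$ decisions are below $2\delta/3$, the regret against $u=\delta$ at time $2n$ is at least $\varepsilon n\delta$.

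In either case, continue from that time with the loss $\frac12(x-u)^2$. The regret stays $\Omega(R)$, and $\mathcal B_T=O(\sqrt n+\log T)$.

Otherwise, split each of $[0,\delta/3]$ and $[2\delta/3,\delta]$ into $\lceil T^{1/8}\rceil$ equal cells. By pigeonhole, there are points $u_1\le\delta/3$ and $u_2\ge2\delta/3$, and sets $P_1,P_2\subseteq[1,2n]$ of size $\Theta(T^{5/8})$, such that $|x_t-u_i|\le T^{-1/8}$ on $P_i$.

Complete the sequence with losses $\pm x/2$, using independent uniform signs. On these rounds the learner has expected loss zero. By Khintchine's inequality, its expected regret against the better of $u_1,u_2$ is at least
$$\frac\delta{12}\sqrt{(T-2n)/2}\ge5R.$$
Fix signs and an index $i$ for which this regret is at least $5R$.

Now add $\frac12(x-x_t)^2$ to $f_t$ for each $t\in P_i$. The observed values and gradients are unchanged, so the decisions are unchanged. The regret against $u_i$ is at least $5R-R-O(T^{3/8})=\Omega(R)$. On the other hand, $\mathcal B_T\le2\sqrt{2n}+T/|P_i|=O(T^{3/8})$. ∎

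### B.2 Proof of Proposition 2

We combine a hidden direction with a regret trade-off of the kind studied by Even-Dar et al. (2008). Write $T=2n$, and count the decisions among the queries. For a unit vector $e$, define
$$\mathcal C_e=\{x:|\langle x,e\rangle|\le\|x\|/\sqrt T\},\qquad f^e(y)=\max_{x\in\mathcal C_e}\big(\langle x,y\rangle-\tfrac12\|x\|^2\big).$$
The function $f^e$ is convex, nonnegative and $1$-Lipschitz on the unit ball. On $\mathcal C_e$, its value and gradient agree with those of $\frac12\|y\|^2$. However, $f^e(\pm e)\le1/(2T)$.

Run the algorithm for $n$ rounds on $\frac12\|y\|^2$. For a uniformly random $e$, a fixed point lies outside $\mathcal C_e$ with probability at most $T/d$, by Markov's inequality. So for $d\ge QT^3$, we can fix $e$ such that all these queries lie in $\mathcal C_e$ with probability at least $1-1/T$.

Continue with the losses $\sigma_t\langle e,y\rangle$ for $\sigma\in\{\pm1\}^n$. The resulting sequence has $\mathcal B_T\le2+\log T$. Let $w(\sigma)$ be the expected loss of the algorithm in the second half. Its expected regret against $0$ is at least $w(\sigma)$.

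If we replace the first $n$ losses by $f^e$, the expected loss in the second half changes by at most $1$. Applying the assumed guarantee against $\pm e$ gives
$$w(\sigma)\le C\sqrt T+2-\Big|\sum_t\sigma_t\Big|.$$
For uniform $\sigma$ we have $\mathbb E\,w(\sigma)=0$. Therefore
$$\max_\sigma w(\sigma)\ge\mathbb E\,w(\sigma)_+=\mathbb E\,(-w(\sigma))_+\ge\mathbb E\Big(\Big|\sum_t\sigma_t\Big|-C\sqrt T-2\Big)_+.$$
By the central limit theorem, the right side is at least $c_C\sqrt T$ for large $T$. ∎

## Appendix C. Clarifications on Grouping Rounds

Let $T_0$ be the number of rounds and $T=\lfloor T_0/3\rfloor$ the number of steps. In the leftover rounds we play $0$, which adds at most $2GD$ to the regret. We may assume that $T_0$ exceeds any given absolute constant, since otherwise all the regret bounds are trivial.

**Projections.** In the first round of step $t$ we compute $x_t$. In the second we perform (4), which needs only the gradient from step $t-1$. After the feedback of the third round we perform (5). The query points stay fixed during a step. Thus every round has at most one projection and three gradient evaluations.

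**Curvature.** The regret over the grouped rounds is three times the regret over the steps. Averaging preserves Assumption 2 and strong convexity. It also preserves $\alpha$-exp-concavity, because a geometric mean of positive concave functions is concave.

At every scale, the curvature of a step is at least the average curvature of its three rounds. Consequently
$$b_t^{\rm step}\le3b_{3t}\le b_{3t-2}+b_{3t-1}+b_{3t},$$
so grouping does not increase $\mathcal B$.

**Condition (W).** Choose $c$ so that $3W\ge cT_0/\log^2T_0$ for all large $T_0$, and set $r_0=1/\log T_0$. Then $r_0^2\le1/(8L)$. Under (W), any $W$ consecutive steps have total curvature at scale $r_0$ at least $\sqrt{T_0}/3\ge\sqrt T/2$. Finally, the failure probability in Lemma 3 satisfies $1/(5T)\le1/T_0$.
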